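# A Shortened Proof and a Refinement of the Spark Condition for Linear Mixtures of Sparse Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the linear mixing multiple measurement vector (MMV) problem, the unknown matrix is a sparse source matrix multiplied by an invertible mixing matrix. Fouladi, Chiu, Rao and Balasingham showed that ℓ₀ minimization recovers this product if the largest source sparsity plus the sum of the source sparsities is below the spark of the dictionary. We prove their theorem in full with one identity and one inequality. The simplification is modest, since it shortens an already brief argument and keeps its central step. We also show that the condition is necessary for uniform recovery under given sparsity bounds. Finally, the sum of the sparsities can be replaced by the number of nonzero rows, provided that the minimization is over invertible mixing matrices. This refined condition also guarantees recovery by ordinary row-sparse minimization, and it yields the rank-aware condition of Chen and Huo.**

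***Index Terms*—Multiple measurement vectors (MMV), compressed sensing (CS), blind source separation (BSS), spark, uniqueness.**

## I. Introduction

Sparse recovery asks when an underdetermined linear system determines a vector with few nonzero entries. In the single measurement vector (SMV) problem, one observes $y=\Phi x$ for a known dictionary $\Phi\in\mathbb R^{M\times N}$ with $M<N$. Let $\mathrm{Spark}(\Phi)$ be the least number of nonzero entries in a nonzero null vector of $\Phi$. Then $x$ is the only sparsest solution whenever [2], [3]

$$2\|x\|_0<\mathrm{Spark}(\Phi).\tag{1}$$

In the MMV problem [4], one observes $Y=\Phi\tilde X$ with $\tilde X\in\mathbb R^{N\times L}$ and solves

$$\min_X\ \mathcal R(X)\quad\text{subject to } Y=\Phi X,\tag{2}$$

where $\mathcal R$ counts nonzero rows. Chen and Huo [5] proved that $\tilde X$ is the unique solution if

$$2\mathcal R(\tilde X)-\mathrm{Rank}(Y)+1<\mathrm{Spark}(\Phi).\tag{3}$$

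Davies and Eldar [6] showed that (3) is necessary in the worst case over matrices of given rank and row sparsity.

Motivated by photoplethysmography, Fouladi *et al.* [1] considered matrices whose columns are mixtures of sparse sources. Their main theorem [1, Theorem 2] is a uniqueness condition in terms of the sparsities of those sources. Its proof in [1, Appendix B], the only earlier one we know, takes two minimizers, subtracts their products, removes one mixing matrix, and counts nonzero rows to show that the difference vanishes.

Our proof compares one candidate with one source at a time. It needs neither a second minimizer nor a row count. However, its decisive step, exhibiting a null vector that is too sparse to be nonzero, is that of [1] and goes back to [2], [3]. We did not find a simpler proof based on a different idea. The result should therefore be read as a shortening of the known proof, and it falls short of a substantially simpler one.

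The refinement given afterwards uses one more known tool, the exchange argument for sparsest bases. See Coleman and Pothen [7] and Nakatsukasa, Soma and Uschmajew [8, Section 2].

This paper contributes the following:

- A shortened proof of [1, Theorem 2] at full strength (Theorem 1).
- A converse for uniform recovery, valid for every dictionary (Proposition 1).
- A weaker sufficient condition, valid for (2) and for ℓ₀ minimization over invertible mixing matrices (Theorem 2). We have not found it in the literature.
- A short derivation of (3) from that condition (Corollary 1).

Section II formulates the problem, Section III states the results, and Section IV concludes. The proofs are in the appendices and rely on no cited result. The Bayesian algorithms of [1] and their cost function are not treated.

Notations:

- $\|\cdot\|_0$ counts the nonzero entries of a vector or a matrix.
- $s_i$ is the $i$-th column of $S$, and $B_{(j,i)}$ is the entry of $B$ in row $j$ and column $i$.
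- $e_i$ is the $i$-th standard basis vector.

## II. Problem Statement

The observations are

$$Y=\Phi\tilde X,\qquad \tilde X=\tilde S\tilde A,\tag{4}$$

where $\tilde S\in\mathbb R^{N\times L}$ is the source matrix and $\tilde A\in\mathbb R^{L\times L}$ is invertible. Both are unknown. We write $r_i=\|\tilde s_i\|_0$. The program introduced in [1] is

$$(P_0):\quad \min_{S,A}\ \|S\|_0\quad\text{subject to } Y=\Phi SA,\tag{5}$$

where $S\in\mathbb R^{N\times L}$, and $A\in\mathbb R^{L\times L}$ has rows of unit $\ell_2$ norm. We call $\tilde X$ the *unique solution* if $SA=\tilde X$ for every minimizer $(S,A)$.

**Remark 1.** *The rows of an invertible $A$ can be normalized by rescaling the columns of $S$, which changes neither $SA$ nor $\|S\|_0$. Thus $(P_0)$ has a feasible pair of cost $\sum_j r_j$. Costs are nonnegative integers, so a minimizer exists, and its cost is at most $\sum_j r_j$. The same holds when $A$ is required to be invertible.*

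**Remark 2.** *The pair $(\tilde S,\tilde A)$ need not be a minimizer. For instance, the sources $e_1$ and $e_1+e_2$ have cost $3$, while their mixtures can be factored at cost $2$. Its optimality is never assumed below.*

## III. Uniqueness Conditions for ℓ₀ Minimization

We first state the main theorem and its converse. We then weaken its hypothesis, give an example, and turn to the two factors.

### A. Condition for recovering the mixture

**Theorem 1** ([1, Theorem 2]). *Let (4) hold with $\tilde A$ invertible, and suppose that*

$$\max_i r_i+\sum_{j=1}^L r_j<\mathrm{Spark}(\Phi).\tag{6}$$

*Then $\tilde X$ is the unique solution to $(P_0)$, whether or not $A$ is required to be invertible.*

*Proof.* See Appendix A. □

No assumption is made on the rank of $\tilde S$, on its supports, or on the statistics of the sources. As a guarantee based only on sparsity bounds, the theorem cannot be improved for any dictionary.

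**Proposition 1.** *Let $k_1,\dots,k_L$ be nonnegative integers with $\max_i k_i+\sum_j k_j\ge\mathrm{Spark}(\Phi)$. Then there is an $\tilde S$ with $\|\tilde s_i\|_0\le k_i$ for all $i$ such that, with $\tilde A=I$, the matrix $\tilde X$ is not the unique solution to $(P_0)$. This holds whether or not $A$ is required to be invertible.*

*Proof.* See Appendix B. □

### B. Condition for overlapping sources

The sum in (6) counts a row once for every source that uses it. The next theorem counts each row only once. Since $\mathcal R(\tilde X)\le\sum_j r_j$, its hypothesis follows from (6).

**Theorem 2.** *Let (4) hold with $\tilde A$ invertible, and suppose that*

$$\max_i r_i+\mathcal R(\tilde X)<\mathrm{Spark}(\Phi).\tag{7}$$

*Then*

*(a) $\tilde X$ is the unique solution to (2);*

*(b) $\tilde X$ is the unique solution to $(P_0)$ restricted to invertible $A$.*

*Proof.* See Appendix C. □

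The restriction in (b) is the full-rank mixing model of [1]. It holds automatically when $\mathrm{Rank}(Y)=L$. Part (a) shows that the ordinary program (2) already succeeds under (6). The improvement of (6) over (3) therefore comes from the structure of $\tilde X$ and does not require a change of objective.

**Corollary 1.** *Every matrix $\tilde X$ satisfying (3) has a factorization (4) satisfying (7). It is therefore the unique solution to (2), as proved in [5], and also to $(P_0)$ restricted to invertible $A$.*

*Proof.* See Appendix D. □

### C. Example

Take $L=4$ sources with ten nonzero entries each. Let five positions be common to all sources, and let the other five be private to each source. Then $\sum_j r_j=40$, $\mathcal R(\tilde X)=25$ and $\mathrm{Rank}(\tilde X)=4$. For a dictionary with $\mathrm{Spark}(\Phi)=M+1$, condition (6) requires $M\ge50$ and condition (3) requires $M\ge47$. Condition (7) requires only $M\ge35$.

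### D. Recovering the sources and the mixing matrix

For completeness we record [1, Theorem 3], with essentially its original argument. We add the signs, which are unavoidable because $(S,A)$ and $(-S,-A)$ have the same product and the same cost.

**Corollary 2.** *Under the hypotheses of Theorem 1, suppose that the sources are nonzero with pairwise disjoint supports and that the rows of $\tilde A$ have unit norm. Then every minimizer of $(P_0)$ equals $(\tilde SP,P^{-1}\tilde A)$ for a signed permutation matrix $P$.*

*Proof.* See Appendix E. □

## IV. Conclusion

We reduced the proof of the uniqueness theorem of [1] to a single estimate, keeping the null-vector step of the original. We also showed that its condition is exact for uniform recovery under given sparsity bounds. For invertible mixing matrices, an exchange step replaced the total sparsity by the row sparsity, giving one condition that covers both (3) and (6).

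## Appendix A: Proof of Theorem 1

Let $(S,A)$ be a minimizer, so that $\|S\|_0\le\sum_j r_j$, and let $b_i=A\tilde A^{-1}e_i$. Then $\Phi Sb_i=Y\tilde A^{-1}e_i=\Phi\tilde s_i$, while

$$\|Sb_i-\tilde s_i\|_0\le\|S\|_0+r_i<\mathrm{Spark}(\Phi).$$

Hence $Sb_i=\tilde s_i$ for every $i$, which is the equation $SA=\tilde S\tilde A$. □

## Appendix B: Proof of Proposition 1

The construction splits a sparsest null vector, as in the usual converse to (1) and in [6]. Assume that $k_1$ is the largest bound. Let $v$ be a null vector with $d=\mathrm{Spark}(\Phi)$ nonzero entries. Since $d\le2k_1+k_2+\dots+k_L$, we can write

$$v=\tilde s_1+\dots+\tilde s_L-t$$

with pairwise disjoint supports, $\|\tilde s_i\|_0\le k_i$ and $\|t\|_0\le\|\tilde s_1\|_0$. To do so, give $\min(k_1,\lceil d/2\rceil)$ entries to $\tilde s_1$ and $\min(k_1,\lfloor d/2\rfloor)$ entries to $t$. Distribute the remaining $\max(0,d-2k_1)$ entries among the other sources.

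Put $\tilde X=\tilde S$ and $S=[t,\tilde s_2,\dots,\tilde s_L]$. Let $A$ be the identity with its first column replaced by $(1,-1,\dots,-1)^T$. Then $A$ is invertible and $SA=\tilde X-ve_1^T$. Thus $\Phi SA=Y$ and $SA\ne\tilde X$. Moreover,

$$\|S\|_0\le\|\tilde S\|_0=\mathcal R(\tilde X).$$

Every factorization of $\tilde X$ costs at least $\mathcal R(\tilde X)$. So if one of them is a minimizer, then $(S,A)$, normalized as in Remark 1, is also a minimizer. In either case $\tilde X$ is not the unique solution. □

## Appendix C: Proof of Theorem 2

The following lemma isolates the row count used in [1, Appendix B].

**Lemma 1.** *Suppose that $\Phi X=\Phi S'A'$ with $A'$ invertible, and that $\mathcal R(X)+\max_i\|s_i'\|_0<\mathrm{Spark}(\Phi)$. Then $X=S'A'$.*

*Proof.* Column $i$ of $X(A')^{-1}-S'$ is a null vector of $\Phi$ with at most $\mathcal R(X)+\|s_i'\|_0$ nonzero entries, so it is zero. □

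(a) A minimizer $X$ of (2) exists and satisfies $\mathcal R(X)\le\mathcal R(\tilde X)$. Apply Lemma 1 with $(S',A')=(\tilde S,\tilde A)$.

(b) Let $(S,A)$ be a minimizer over invertible $A$. The matrix $B=A\tilde A^{-1}$ is invertible and satisfies $\Phi SB=\Phi\tilde S$. Fix $j$, and choose $i$ with $B_{(j,i)}\neq0$.

Let $E$ be the identity with column $j$ replaced by $b_i$, so that $\det E=B_{(j,i)}\ne0$. Let $\hat S$ be $S$ with column $j$ replaced by $\tilde s_i$. Then $\Phi\hat S=\Phi SE$, and therefore

$$Y=\Phi\hat S\,(E^{-1}A).$$

This pair is feasible after normalization, so minimality gives $\|s_j\|_0\le r_i$. Since $j$ was arbitrary, $\max_j\|s_j\|_0\le\max_i r_i$. Now apply Lemma 1 with $X=\tilde X$ and $(S',A')=(S,A)$. □

## Appendix D: Proof of Corollary 1

The case $\tilde X=0$ is immediate, so let $\rho=\mathrm{Rank}(\tilde X)\ge1$. We use the systematic form familiar from the Singleton bound in coding theory.

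Choose $\rho$ independent rows of $\tilde X$, and make them the first $\rho$ rows of an invertible matrix $\tilde A$. Put $\tilde S=\tilde X\tilde A^{-1}$. This matrix has the same nonzero row positions as $\tilde X$, its last $L-\rho$ columns vanish, and its chosen rows are $e_1^T,\dots,e_\rho^T$. Each of its first $\rho$ columns is therefore zero in $\rho-1$ of the chosen rows, which gives $\max_i r_i\le\mathcal R(\tilde X)-\rho+1$.

Since $\rho\ge\mathrm{Rank}(Y)$, condition (3) implies (7). Both programs depend only on $\Phi$ and $Y$, so Theorem 2 applies with this factorization. □

## Appendix E: Proof of Corollary 2

By Theorem 1, a minimizer satisfies $SA=\tilde S\tilde A$. This product has rank $L$, so $A$ is invertible and $S=\tilde SP$ with $P=\tilde AA^{-1}$. Let $n_i\ge1$ be the number of nonzero entries in row $i$ of $P$. Because the supports are disjoint,

$$\sum_i r_in_i=\|S\|_0\le\sum_i r_i.$$

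Every $r_i$ is positive, so every $n_i$ equals $1$. As $P$ is invertible, it is a permutation matrix up to row scaling. Finally, $\tilde A=PA$, and both $\tilde A$ and $A$ have unit rows, so the nonzero entries of $P$ are $\pm1$. □
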